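\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem,booktabs,algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{namedassumption}[1]{\par\medskip\noindent\textbf{Assumption #1.}\ \itshape}{\par\medskip}

\newcommand{\dt}{{\Delta t}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\Pol}{\mathsf P}
\newcommand{\Cc}{C_{\rm cov}}
\newcommand{\ec}{\epsilon_{\rm cov}}
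\newcommand{\ea}{\epsilon_{\rm app}}
\newcommand{\es}{\epsilon_{\rm sc}}
\newcommand{\hb}{\widehat b}
\newcommand{\hS}{\widehat\Sigma}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\sech}{sech}

\title{Model-Free Continuous-Time RL from Off-Policy Data:\\
The Sampling Score Separates Polynomial\\ from Exponential Sample Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we ask when an unknown controlled diffusion can be optimized
from an off-policy batch whose size is polynomial in the dimension and the
horizon. Beyond regularity, we assume only that a class of critics contains the
optimal $Q$-function and that the batch covers the controlled process. For
Markov decision processes these assumptions are insufficient, even if the
sampling distribution is known. For diffusions, we show that the answer depends
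on the score of the sampling density. Given this score, a model-free algorithm
using $n$ segments of $d+19$ steps has suboptimality
$\widetilde O\bigl(\sqrt\dt+\dt^{-1}\sqrt{\log|\cF|/n}\bigr)$ for any finite
critic class $\cF$, with polynomial constants. The discount rate is arbitrary,
the covariance may be unknown and action dependent, and neither Bellman
completeness nor double sampling is used. One-step transitions suffice when the
covariance is known.

We further prove that this side information cannot be dropped. Without the
score, $e^{\Omega(d)}$ samples are needed, even with standard Brownian noise and
continuously observed segments. With the score but an unknown constant
covariance, $e^{\Omega(d)}$ one-step transitions are needed. Finally, the
statistical term $1/(\dt\sqrt n)$ is optimal up to logarithmic factors. Thus
smoothness and ellipticity alone do not make off-policy learning tractable, but
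knowing how the starting states were drawn does.
\end{abstract}

\section{Introduction}

In many applications of reinforcement learning, the state follows a stochastic
differential equation, and the learner holds only a log of transitions recorded
at interval $\dt$. Model-free methods fit a critic to this log and act greedily.
Their promise is that the cost of learning should reflect the complexity of the
critic, which may be far simpler than the dynamics. This matters most when the
state dimension $d$ and the effective horizon $1/\beta$ are large.

A first route solves a projected Bellman equation. Building on PhiBE \cite{PhiBE}
and its state-action version \cite{PhiBEQ}, Yao, Zhang, Yang and Zhu \cite{YZYZ}
prove an end-to-end guarantee for policy iteration from one batch of one-step
transitions. Their result requires linear features, an action-independent
covariance and a sufficiently large discount rate. Its statistical term is
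$(n\dt)^{-1/[d(q+2)]}$, where $q$ measures action coverage, so the sufficient
sample size is exponential in $d$. Mou \cite{Mou} uses ellipticity to obtain
positive definiteness in a Sobolev space, and derives oracle inequalities for
general function classes. That work concerns action-independent noise and
trajectories of a known behavior policy.

These results suggest that diffusions may escape a basic obstruction in
discrete time. Chen and Jiang \cite{CJ} conjectured, and Foster et al.\
\cite{Foster} proved, that realizability and concentrability do not permit
sample-efficient offline learning in general Markov decision processes. The
lower bound holds for a fixed, known sampling distribution. For policy
evaluation it extends to trajectory data \cite{JRSW}. Positive results add
Bellman completeness or stronger coverage \cite{CJ,XJ}.

A second route minimizes the mean squared Bellman residual \cite{Baird}. It
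needs only realizability and concentrability, but its loss requires two
independent successors of the same state. With one successor, the squared sample
residual is dominated by quadratic variation \cite{JZ22,KB}. Zhu and Ying
\cite{BFF} imitate a second successor by borrowing the next increment of the
trajectory. Their bias bound is $O(\dt^2)$, which in continuous-time control is
also the order of the unnormalized squared residual itself.

This leaves open whether the structure of a diffusion makes realizability and
concentrability sufficient. We show that the answer depends on information that
none of these methods uses: the \emph{score} $\nabla_s\log\mu$ of the density
$\mu$ of the starting pairs. Table~\ref{tab:main} summarizes the result.

\begin{table}[h]
\centering\small
\begin{tabular}{@{}lccc@{}}
\toprule
& One step, $\Sigma$ unknown & One step, $\Sigma$ known & $d+19$ steps, $\Sigma$ known or not\\
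\midrule
Score known & exponential & polynomial & polynomial\\
Score unknown & exponential & exponential & exponential\\
\bottomrule
\end{tabular}
\caption{Sample complexity under realizability and concentrability, for a small
inverse-polynomial $\dt$. Here $\Sigma$ is the noise covariance. The polynomial
entries are Theorem~\ref{thm:main}, and the exponential entries are
Theorem~\ref{thm:lower}. The data model of \cite{YZYZ} is the lower left entry.}
\label{tab:main}
\end{table}

We make three contributions. First, we show that the mean squared Bellman
residual of a diffusion can be estimated without double sampling once the score
is available. Second, we turn this estimate into a control guarantee with
polynomial constants, valid for nonlinear critics, controlled volatility and
every discount rate. The score may itself be learned from the starting states.
Third, we prove lower bounds for all remaining entries of the table and show that
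our statistical rate is sharp. The density $\mu$ is ancillary for the dynamics,
so its role here resembles that of the known propensity in the example of Robins
and Ritov \cite{RR}.

Section~\ref{sec:setup} describes the setting and the bias that must be removed.
Section~\ref{sec:alg} gives the algorithm, and Section~\ref{sec:theory} its
guarantee. Section~\ref{sec:lower} presents the lower bounds, and
Section~\ref{sec:concl} discusses limitations. The longer proofs are in the
appendices.

\section{Problem setup and the double-sampling gap}
\label{sec:setup}

\subsection{Continuous-time control with off-policy segments}

The action set $\cA$ is a compact subset of a Euclidean space. The state
$s_t\in\R^d$ follows
\[
ds_t=b(s_t,a_t)\,dt+\sigma(s_t,a_t)\,dW_t,\qquad s_0\sim\varrho,
\]
where $\sigma$ is a $d\times d$ matrix. We write $\Sigma:=\sigma\sigma^\top$ and
$\cL^af:=b\cdot\nabla f+\frac12\Sigma:\nabla^2f$. An admissible control $\alpha$
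is a weak solution with a progressively measurable action process. Its return and
its occupation measure are
\[
J(\alpha):=\E\int_0^\infty e^{-\beta t}r(s_t,a_t)\,dt,\qquad
\nu^\alpha:=\beta\int_0^\infty e^{-\beta t}\,{\rm Law}(s_t,a_t)\,dt,
\]
and $J^*:=\sup_\alpha J(\alpha)$. For bounded uniformly elliptic coefficients,
every Borel feedback policy $\pi$ has a weak solution \cite[Section~2.6]{Krylov}.
Our guarantees for $J(\pi)$ hold for each such solution.

The batch consists of $n$ independent \emph{segments of $k$ steps},
\[
\bigl(s_0,\ a,\ r(s_0,a),\ s_{\dt},\dots,s_{k\dt}\bigr),\qquad (s_0,a)\sim\mu,
\]
with the action held at $a$ and $0<\dt\le1$. The case $k=1$ is the data model of
\cite{YZYZ}. The sampled PhiBE moments of the $j$th step are
\[
\hb_j:=\frac{s_{j\dt}-s_{(j-1)\dt}}{\dt},\qquad \hS_j:=\dt\,\hb_j\hb_j^\top .
\]

\subsection{Why the Bellman residual is enough}

We use the single critic of \cite{PhiBEQ}, which combines the value function with
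the advantage rate of \cite{JZ23}. For a state-action function $Q$, set
\[
\bar Q(s):=\max_{a\in\cA}Q(s,a),\qquad \cE_Q:=\beta Q-r-\cL^a\bar Q,
\]
and let $\pi_Q$ be a Borel greedy policy. The optimal critic solves $\cE_Q=0$.
For $f\in C_b^2$, It\^o's formula gives
\begin{equation}\label{eq:dynkin}
\int(\beta f-\cL^af)\,d\nu^\alpha=\beta\,\E_\varrho f .
\end{equation}
Taking $f=\bar Q$, we obtain for every admissible control
\begin{equation}\label{eq:perf}
J(\alpha)=\E_\varrho\bar Q-\int(\bar Q-Q)\,d\nu^\alpha-\frac1\beta\int\cE_Q\,d\nu^\alpha .
\end{equation}
Hence $\pi_Q$ is nearly optimal if $\|\cE_Q\|_{L^2(\mu)}$ is small and $\mu$
covers the occupation measures. The difficulty is to estimate this norm.

\subsection{Two routes to the squared residual, and their common bias}

Suppose for illustration that $\Sigma=I$. Let $p=\nabla\bar Q(s_0)$ and
$\delta_j=\beta Q-r-\frac12\tr\nabla^2\bar Q-\hb_j\cdot p$, with all functions
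evaluated at $(s_0,a)$. One may square $\delta_1$ and remove the known variance,
or one may borrow the second increment as in \cite{BFF}. The expansions in
Appendix~\ref{app:moments} show that both
\[
\delta_1^2-|p|^2/\dt\qquad\text{and}\qquad\delta_1\delta_2
\]
have conditional mean
\begin{equation}\label{eq:bias}
\cE_Q^2+p^\top(\nabla b)\,p+O(\sqrt\dt).
\end{equation}
The middle term does not vanish with $\dt$. It arises because the noise displaces
the state and thereby changes the drift. However, it is linear in $b$. Writing
$g:=\nabla_s\log\mu$, we can move the derivative off $b$ through the identity
that underlies score matching \cite{Hyv}:
\begin{equation}\label{eq:stein}
\E_\mu[\partial_jF+g_jF]=0\qquad\text{if $F$ is $C^1$ in $s$ and $F,\nabla_sF$ are bounded}.
\end{equation}
The result is a first moment of the increment, which the batch does estimate.

\section{Score-Corrected Residual Comparison}
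\label{sec:alg}

\subsection{Moment statistics}

For a general covariance, the bias in \eqref{eq:bias} involves $\Sigma\nabla b$.
Integrating it by parts produces the unknown field $\dv\Sigma$. We therefore
construct a statistic $\widehat Y$ whose mean is $bb^\top$ plus an \emph{exact
divergence}. Each segment yields a tuple $(\hS,\hS',\hb,\widehat Y)$ in one of two
ways.

\paragraph{Known covariance, $k=1$.}
Set $\hS=\hS'=\Sigma(s_0,a)$, $\hb=\hb_1$, and
\begin{equation}\label{eq:Yknown}
\widehat Y=\frac1\dt\Bigl[\hS_1-\frac{\Sigma(s_0,a)+\Sigma(s_\dt,a)}2\Bigr]
+(\dv\Sigma)(s_0,a)\,\hb_1^\top,
\end{equation}
where $(\dv\Sigma)_i=\sum_j\partial_j\Sigma_{ij}$.

\paragraph{Unknown covariance, $k=d+19$.}
Let $q=d+16$. Set $\hS=\hS_1$, $\hS'=\hS_2$, $\hb=\hb_2$, and
\begin{equation}\label{eq:Yunknown}
\widehat Y=\hS_{q+2}\,\widehat\Omega\,\hb_{q+1}\hb_{q+3}^\top,\qquad
\widehat\Omega=15\Bigl(\dt\,I+\sum_{j=1}^q\hS_j\Bigr)^{-1}.
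\end{equation}
The order in time matters. The last two steps measure $\Sigma\otimes b$. The
preceding increment acts on this product as the operator $b+\Sigma\nabla$.
Multiplication by $\widehat\Omega$, whose mean is close to $\Sigma^{-1}$, turns
$\Sigma\nabla$ into an ordinary derivative. No function is fitted to $b$ or
$\Sigma$.

\subsection{Pairwise comparison and greedy selection}

Minimizing an estimate of $\|\cE_Q\|_{L^2(\mu)}^2$ would give only the square
root of the estimation error. To avoid this loss, we compare critics in pairs, as
in the tournament of \cite{XJ}, and normalize each comparison by its local noise
level.

Fix $\eta\in[\sqrt\dt,1]$. For two critics $Q,Q'$, let $U_\pm=\bar Q\pm\bar Q'$
and define
\begin{equation}\label{eq:contrast}
\omega:=\bigl(\eta^2+|\nabla U_-|^2\bigr)^{-1/2},\qquad
D(Q,Q'):=\E_\mu\bigl[\omega\,(\cE_Q^2-\cE_{Q'}^2)\bigr].
\end{equation}
Put $M=\omega\sym(\nabla U_-\nabla U_+^\top)$, where $\sym$ denotes the symmetric
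part. For a matrix $S$, put
\[
c_-(S)=\beta(Q-Q')-\tfrac12S:\nabla^2U_-,\qquad
c_+(S)=\beta(Q+Q')-2r-\tfrac12S:\nabla^2U_+ .
\]
Given an approximation $\widehat g$ of the score, each segment provides the
statistic
\begin{equation}\label{eq:psi}
\begin{aligned}
\psi(Q,Q'):={}&\omega\Bigl[c_-(\hS)c_+(\hS')
-\hb\cdot\bigl(c_-(\hS)\nabla U_++c_+(\hS)\nabla U_-\bigr)\Bigr]\\
&+M:\widehat Y+\sum_{i,j,l}\bigl(\partial_jM_{il}+\widehat g_jM_{il}\bigr)(\hS)_{ij}(\hb)_l ,
\end{aligned}
\end{equation}
with all functions evaluated at $(s_0,a)$. The last sum is the score correction.

\begin{algorithm}[H]
\caption{Score-corrected residual comparison}
\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE Batch, critic class $\cF$, score approximation $\widehat g$, scale $\eta$,
confidence parameter $\delta$.
\STATE Set $\iota=\log(2|\cF|/\delta)$ and form $\lceil16\iota\rceil$ disjoint
blocks of $\lfloor n/\lceil16\iota\rceil\rfloor$ segments.
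\STATE For all $Q,Q'\in\cF$, let $\widehat D(Q,Q')$ be the median of the block
averages of $\psi(Q,Q')$.
\STATE Choose $\widehat Q\in\arg\min_{Q\in\cF}\max_{Q'\in\cF}\widehat D(Q,Q')$.
\RETURN $\widehat\pi=\pi_{\widehat Q}$.
\end{algorithmic}
\end{algorithm}

\section{End-to-End Error Decomposition and Main Guarantee}
\label{sec:theory}

We first bound the error of each comparison, and then show how a weighted residual
controls the return. One parameter $B\ge2$ collects the regularity bounds.
Throughout, $\Pol$ denotes $(dB)^{C}$ for a universal constant $C$ that may change
from line to line.

\begin{namedassumption}{A1 (Dynamics)}
The functions $r,b,\sigma$ are Borel, and $|r|\le B$. For each action,
$b(\cdot,a)$ and $\sigma(\cdot,a)$ are $C^3$, with derivatives of orders $0$ to
$3$ bounded by $B$. Moreover, $\Sigma\succeq I/B$ and $1/B\le\beta\le B$.
\end{namedassumption}

\begin{namedassumption}{A2 (Critics)}
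The class $\cF$ is finite. Each $Q\in\cF$ is Borel and continuous in the action,
$\bar Q$ is $C^2$, and $Q,\nabla\bar Q,\nabla^2\bar Q$ are bounded by $B$. We write
$\ea:=\min_{Q\in\cF}\|\cE_Q\|_{L^2(\mu)}$.
\end{namedassumption}

\begin{namedassumption}{A3 (Sampling and coverage)}
The following two conditions hold.
\begin{enumerate}[label=(\alph*)]
\item Given the action, $s_0$ has a $C^1$ density. Its score $g$ satisfies
$\|g\|_{L^2(\mu)}\le B$.
\item There are $\Cc\ge1$ and $\ec\ge0$ such that, for every admissible control,
the measure $(\nu^\alpha-\Cc\,\mu)_+$ has mass at most $\ec$.
\end{enumerate}
\end{namedassumption}

A1 allows the covariance to depend on the action, and it admits every $\beta>0$
for a suitable $B$. A2 puts no smoothness condition on the greedy policies.
Realizability is the case $\ea=0$. A3(a) implies \eqref{eq:stein}. A3(b) is the
usual concentrability condition when $\ec=0$, and a positive $\ec$ accommodates
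sampling from a bounded region. We take $\widehat g$ to be independent of the batch
and write $\es:=\|\widehat g-g\|_{L^2(\mu)}$.

\subsection{Comparison error}

\begin{lemma}[Moment statistics]
\label{lem:moments}
Assume A1. For both constructions, the following hold conditionally on $(s_0,a)$.
\begin{enumerate}[label=(\roman*)]
\item The variables $\hS,\ \hS',\ \hb,\ \hS\otimes\hS',\ \hS\otimes\hb$ have $L^2$
norms at most $\Pol/\sqrt\dt$. Their means are within $\Pol\dt$ of
$\Sigma,\ \Sigma,\ b,\ \Sigma\otimes\Sigma,\ \Sigma\otimes b$, respectively.
\item The matrix $\widehat Y$ has $L^2$ norm at most $\Pol/\dt$. The mean of
$\sym\widehat Y$ is within $\Pol\sqrt\dt$ of $\sym Y$, where
$Y_{il}:=b_ib_l+\sum_j\partial_j(\Sigma_{ij}b_l)$.
\end{enumerate}
\end{lemma}

Appendix~\ref{app:moments} contains the proof.

\begin{proposition}[Uniform comparison error]
\label{prop:compare}
Assume A1, A2 and A3(a), with $\es\le1$ and $n\ge2\lceil16\iota\rceil$. With
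probability at least $1-\delta$,
\[
\max_{Q,Q'\in\cF}|\widehat D(Q,Q')-D(Q,Q')|\le\epsilon_D:=
\Pol\Bigl(\sqrt\dt+\es+\frac1\dt\sqrt{\frac\iota n}\Bigr).
\]
\end{proposition}

\begin{proof}
Since $\cE_Q\pm\cE_{Q'}=c_\pm(\Sigma)-b\cdot\nabla U_\pm$,
\[
\omega(\cE_Q^2-\cE_{Q'}^2)=\omega\Bigl[c_-(\Sigma)c_+(\Sigma)
-b\cdot\bigl(c_-(\Sigma)\nabla U_++c_+(\Sigma)\nabla U_-\bigr)\Bigr]+M:bb^\top .
\]
We have $\omega\le1/\eta$, $|M|\le2B$ and $|\nabla M|\le\Pol/\eta$. Applying
\eqref{eq:stein} to $F=M_{il}\Sigma_{ij}b_l$ and summing gives
\[
\E_\mu\Bigl[M:Y+\sum_{i,j,l}(\partial_jM_{il}+g_jM_{il})\Sigma_{ij}b_l\Bigr]=\E_\mu[M:bb^\top].
\]
The statistic $\psi$ is affine in the variables of Lemma~\ref{lem:moments}, and
$M$ is symmetric. That lemma and $\eta\ge\sqrt\dt$ therefore yield
\[
|\E\psi-D|\le\Pol\Bigl(\frac\dt\eta+\sqrt\dt+\es\Bigr)\le\Pol(\sqrt\dt+\es),\qquad
\|\psi\|_{L^2}\le\Pol\Bigl(\frac1{\eta\sqrt\dt}+\frac1\dt\Bigr)\le\frac\Pol\dt .
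\]
The median of $K$ averages of $n'$ samples each deviates from the mean by more than
$2\|\psi\|_{L^2}/\sqrt{n'}$ with probability at most $e^{-K/8}$
\cite[Theorem~2]{LM}. A union bound over pairs completes the proof.
\end{proof}

\begin{remark}
The same proof applies with $\omega=1$, $U_\pm=\bar Q$ and
$c_\pm(S)=\beta Q-r-\frac12S:\nabla^2\bar Q$. Thus the mean squared residual
$\|\cE_Q\|^2_{L^2(\mu)}$ itself can be estimated to accuracy $\epsilon_D$.
\end{remark}

\subsection{Propagation to the return}

\begin{proposition}[Return from a weighted residual]
\label{prop:prop}
Assume A1, A2 and A3(b). Let $Q,Q_\circ\in\cF$, let $\omega$ be their weight in
\eqref{eq:contrast}, and set $\Xi:=\E_\mu[\omega(\cE_Q^2+\cE_{Q_\circ}^2)]$. Then
\[
J^*-J(\pi_Q)\le\Pol\Bigl[\Cc\log(e/\eta)\,\Xi+\Cc\|\cE_{Q_\circ}\|_{L^2(\mu)}+\eta+\ec\Bigr].
\]
\end{proposition}

This bound is linear in $\Xi$. Intuitively, two critics with small residuals have
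close gradients along the controlled process. The weight $\omega$ is therefore
large in the region that matters. Appendix~\ref{app:prop} makes this precise.

\subsection{End-to-end main theorem}

\begin{theorem}[Polynomial sample complexity given the score]
\label{thm:main}
Assume A1--A3. Suppose that $k=d+19$, or that $k=1$ and $\Sigma$ is known. For any
$\eta\in[\sqrt\dt,1]$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
the output of Algorithm~\ref{alg:main} satisfies
\[
J^*-J(\widehat\pi)\le\Pol\,\Cc\log\frac e\eta
\left[\eta+\frac{\ea^2}\eta+\es+\frac1\dt\sqrt{\frac{\log(2|\cF|/\delta)}n}\right]+\Pol\,\ec .
\]
\end{theorem}

\begin{proof}
The left side is at most $2B^2$ for every policy. We may therefore assume
$\es\le1$ and $n\ge2\lceil16\iota\rceil$. Let $Q_\circ$ attain $\ea$. Since
$\omega\le1/\eta$, we have $D(Q_\circ,Q')\le\ea^2/\eta$ for every $Q'$. On the
event of Proposition~\ref{prop:compare}, the choice of $\widehat Q$ gives
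\[
D(\widehat Q,Q_\circ)\le\max_{Q'}D(Q_\circ,Q')+2\epsilon_D\le\ea^2/\eta+2\epsilon_D .
\]
For the pair $(\widehat Q,Q_\circ)$, it follows that
$\Xi=D(\widehat Q,Q_\circ)+2\E_\mu[\omega\cE_{Q_\circ}^2]\le3\ea^2/\eta+2\epsilon_D$.
Now apply Proposition~\ref{prop:prop}, using $\sqrt\dt\le\eta$ and
$\ea\le\eta+\ea^2/\eta$.
\end{proof}

The score need not be given exactly. It suffices that it belong to a known class.

\begin{corollary}[Learned score]
\label{cor:score}
Let $\mathcal G$ be a finite class of vector fields that are $C^1$ in $s$, with
$\|f\|_{L^4(\mu)}\le B$ and $\|\dv f\|_{L^2(\mu)}\le B$ for all $f\in\mathcal G$.
If $g\in\mathcal G$, then $\widehat g$ can be chosen from half of the starting
pairs so that Theorem~\ref{thm:main} holds without the term $\es$ and with
$|\cF||\mathcal G|$ in place of $|\cF|$.
\end{corollary}

\begin{proof}
Integration by parts gives
$\E_\mu[|f|^2+2\dv f]=\|f-g\|^2_{L^2(\mu)}-\|g\|^2_{L^2(\mu)}$ \cite{Hyv}. Minimize
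a median-of-means estimate of the left side. With
$\iota'=\log(4|\mathcal G|/\delta)$ and probability at least $1-\delta/2$, this
gives
$\es\le\Pol(\iota'/n)^{1/4}\le\Pol\bigl(\sqrt\dt+\sqrt{\iota'/(n\dt)}\bigr)$.
Apply Theorem~\ref{thm:main} to the other half of the batch.
\end{proof}

\begin{remark}[Rates]
With $\eta=\sqrt\dt$ and $\ea=\es=\ec=0$, the suboptimality is
$\widetilde O(\sqrt\dt+1/(\dt\sqrt n))$. The exponents do not depend on $d$ or
$\beta$, and $\dt=n^{-1/3}$ gives $\widetilde O(n^{-1/6})$. The discretization term
is larger than the term $O(\dt)$ of \cite{YZYZ}, and we do not claim that it is
optimal.
\end{remark}

\begin{remark}[Continuous actions]
If $\mu$ has a density in the action, deterministic policies violate A3(b). The
action-coverage device of \cite{YZYZ} handles this case when $r,b,\sigma$ and the
critics are $B$-Lipschitz in $a$. Indeed, A3(b) is used only to bound integrals of
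residuals, and $\omega$ depends only on the state. It therefore suffices that A3(b)
hold after the action under $\nu^\alpha$ is randomly displaced by at most $h$. This
adds $h$ to $\ec$.
\end{remark}

\section{Lower Bounds}
\label{sec:lower}

In this section and in Appendix~\ref{app:lower}, $c$ and $C$ denote small and large
universal constants.

\begin{definition}[Regular family]
A regular family in dimension $d$ is a finite set of problems
$(b,\sigma,r,\varrho,\mu)$ that share a discount rate, the action set $\{-1,1\}$
and a class $\cF$ of two critics. In each problem, $\Sigma$ is a constant matrix
with $I\preceq\Sigma\preceq2I$, and $\|r\|_\infty,\|b\|_{C^3}\le C$. Moreover,
A1--A3 hold with
\[
B=\Cc=d^{\,C},\qquad\ea=0,\qquad\ec\le e^{-cd}.
\]
Its risk is $\mathcal R_n:=\inf\max\E[J^*-J(\widehat\pi)]$, with the maximum over
the family. The infimum is over randomized algorithms that know the family, receive
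$n$ segments and $n$ independent draws from $\varrho$, and return a Borel feedback
policy.
\end{definition}

\begin{theorem}[Exponential sample complexity]
\label{thm:lower}
Let $d\ge C$ and $n\le e^{cd}$.
\begin{enumerate}[label=(\alph*)]
\item \textbf{Unknown score.} There is a regular family with $\Sigma=I$ and
$\beta=1/(d-4)$ such that $\mathcal R_n\ge c$, even if each segment is a
continuously observed path of duration $c/\beta$.
\item \textbf{One step and unknown covariance.} For every $\dt\in(0,1]$, there is a
regular family with a common $\mu$ and $\beta=1/(d-4)^2$ such that
$\mathcal R_n\ge c$ for $k=1$.
\end{enumerate}
\end{theorem}

For a small inverse-polynomial $\dt$, Theorem~\ref{thm:main} solves the first family
with polynomially many samples once the score is revealed. It solves the second once
the segments have $d+19$ steps. Part (a) is also a lower bound $e^{c/\beta}$ for
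coefficients of order one. Hence, under realizability and concentrability, no
algorithm in the data model of \cite{YZYZ} can dispense with a large discount rate
at a cost polynomial in $d$ and $1/\beta$.

\begin{theorem}[Sharpness of the statistical term]
\label{thm:sharp}
Let $d\ge C$, $n\le e^{cd}$ and $\tau\in(0,1]$. There is a regular family with
$\Sigma=I$ and a common $\mu$ such that, for continuously observed segments of
duration $\tau$,
\[
\mathcal R_n\ge c\min\Bigl\{1,\frac1{\tau\sqrt n}\Bigr\}.
\]
\end{theorem}

Take $\tau=k\dt$ and $d$ of order $\log n$. For $\dt^{-2}\le n\le\dt^{-3}$,
Theorems~\ref{thm:main} and~\ref{thm:sharp} then determine the worst-case risk as
$1/(\dt\sqrt n)$, up to powers of $\log n$. The effective sample size is thus
$n\dt^2$, which is smaller than the total observation time.

\begin{remark}[How the hard problems work]
Following the planted-subset and over-coverage ideas of \cite{Foster}, we divide the
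state space into exponentially many cells with hidden drifts. The learner almost
never sees a cell twice, so it observes only a mixture over cells. The main task is
to make two mixtures of smooth elliptic diffusions agree.

In (a), the hidden drifts are close to Doob $h$-transforms of one base diffusion,
and the sampling density in each cell is proportional to the corresponding $h$. Such a
mixture has the path law of the base diffusion. The simplest instance is the
classical identity between the drift $\tanh x$ and a mixture of the drifts $\pm1$
\cite{RP}. The data cannot reveal whether the hidden drift acts before or after the
reward is collected. The score contains $\nabla\log h$ and so removes this
ambiguity. In (b), a Gaussian hidden drift has the same one-step law as a slightly
larger covariance.
\end{remark}

\section{Conclusion}
\label{sec:concl}

We characterized, for the data models in Table~\ref{tab:main}, when realizability and
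concentrability permit polynomial sample complexity for controlled diffusions. The
score of the sampling density allows the squared Bellman residual to be estimated
from short segments. Without it, the discrete-time barrier persists under smooth
dynamics and Brownian noise. This suggests recording or modeling the distribution
from which off-policy segments start.

The guarantee is statistical. Algorithm~\ref{alg:main} enumerates pairs of critics,
and we do not give an efficient implementation for large classes. The lower bounds
allow an exponentially small uncovered mass, give the learner samples from $\varrho$
but not its density, and do not cover complete behavior trajectories. The optimal
discretization term, and the shortest segment that suffices for an unknown
covariance, remain open.

\begin{thebibliography}{99}\small
\bibitem{PhiBE} Y.~Zhu. PhiBE: A PDE-based Bellman equation for continuous time policy evaluation. arXiv:2405.12535, 2024.
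\bibitem{PhiBEQ} Y.~Zhu. PhiBE-Q-learning: Bridging off-policy reinforcement learning and continuous-time control. arXiv:2606.21925, 2026.
\bibitem{YZYZ} C.~Yao, Y.~P. Zhang, L.~Yang, and Y.~Zhu. A model-free continuous-time RL algorithm from discrete-time off-policy data with end-to-end guarantees. arXiv:2610.28915, 2026.
\bibitem{Mou} W.~Mou. Continuous-time reinforcement learning: ellipticity enables model-free value function approximation. arXiv:2602.06930, 2026.
\bibitem{CJ} J.~Chen and N.~Jiang. Information-theoretic considerations in batch reinforcement learning. In \emph{ICML}, 2019.
\bibitem{Foster} D.~J. Foster, A.~Krishnamurthy, D.~Simchi-Levi, and Y.~Xu. Offline reinforcement learning: Fundamental barriers for value function approximation. In \emph{COLT}, 2022.
\bibitem{JRSW} Z.~Jia, A.~Rakhlin, A.~Sekhari, and C.-Y. Wei. Offline reinforcement learning: Role of state aggregation and trajectory data. arXiv:2403.17091, 2024.
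\bibitem{XJ} T.~Xie and N.~Jiang. Batch value-function approximation with only realizability. In \emph{ICML}, 2021.
\bibitem{Baird} L.~Baird. Residual algorithms: Reinforcement learning with function approximation. In \emph{ICML}, 1995.
\bibitem{JZ22} Y.~Jia and X.~Y. Zhou. Policy evaluation and temporal-difference learning in continuous time and space: A martingale approach. \emph{J. Mach. Learn. Res.}, 23, 2022.
\bibitem{KB} Z.~Kobeissi and F.~Bach. Temporal difference learning with continuous time and state in the stochastic setting. arXiv:2202.07960, 2022.
\bibitem{BFF} Y.~Zhu and L.~Ying. Borrowing from the future: An attempt to address double sampling. arXiv:1912.00304, 2019.
\bibitem{RR} J.~M. Robins and Y.~Ritov. Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. \emph{Stat. Med.}, 16:285--319, 1997.
\bibitem{Krylov} N.~V. Krylov. \emph{Controlled Diffusion Processes}. Springer, 1980.
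\bibitem{JZ23} Y.~Jia and X.~Y. Zhou. $q$-Learning in continuous time. \emph{J. Mach. Learn. Res.}, 24(161):1--61, 2023.
\bibitem{Hyv} A.~Hyv\"arinen. Estimation of non-normalized statistical models by score matching. \emph{J. Mach. Learn. Res.}, 6:695--709, 2005.
\bibitem{LM} G.~Lugosi and S.~Mendelson. Mean estimation and regression under heavy-tailed distributions: A survey. \emph{Found. Comput. Math.}, 19:1145--1190, 2019.
\bibitem{RP} L.~C.~G. Rogers and J.~W. Pitman. Markov functions. \emph{Ann. Probab.}, 9:573--582, 1981.
\bibitem{Muir} R.~J. Muirhead. \emph{Aspects of Multivariate Statistical Theory}. Wiley, 1982.
\bibitem{Burk} D.~L. Burkholder. Martingale transforms. \emph{Ann. Math. Statist.}, 37:1494--1504, 1966.
\bibitem{GT} D.~Gilbarg and N.~S. Trudinger. \emph{Elliptic Partial Differential Equations of Second Order}. Springer, 2001.
\bibitem{FS} W.~H. Fleming and H.~M. Soner. \emph{Controlled Markov Processes and Viscosity Solutions}. Springer, 2006.
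\end{thebibliography}

\appendix

\section{Moment Statistics}
\label{app:moments}

We prove Lemma~\ref{lem:moments}. The action is fixed and suppressed, expectations
are conditional on $s_0$, and $O(\cdot)$ hides a factor $\Pol$. Write
$\xi_t=s_t-s_0$. The Burkholder--Davis--Gundy inequality gives
$\|\xi_t\|_{L^{16}}=O(\sqrt t)$ for $t\le d+19$.

\subsection{One-step expansions}

Let $F$ be a scalar function with $\|F\|_{C^2}\le\Pol$, and let
$G=bF+\Sigma\nabla F$, which is Lipschitz. It\^o's formula gives
\begin{equation}\label{eq:E0}
\E F(s_t)=F(s_0)+O(t),\qquad \E\xi_t=t\,b(s_0)+O(t^2).
\end{equation}
Viewing $\xi=s-s_0$ as a function of $s$, we have
\begin{equation}\label{eq:prod}
\cL(\xi F)=G+\xi\,\cL F,\qquad
\cL(\xi\xi^\top F)=\Sigma F+\xi G^\top+G\xi^\top+\xi\xi^\top\cL F .
\end{equation}
Also $\E[\xi_tG(s_t)^\top]=(\E\xi_t)G(s_0)^\top+O(\E|\xi_t|^2)=O(t)$. Integrating
\eqref{eq:prod} in time therefore yields
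\begin{align}
\E[\xi_tF(s_t)]&=t\,(bF+\Sigma\nabla F)(s_0)+O(t^{3/2}),\label{eq:E1}\\
\E[\xi_t\xi_t^\top F(s_t)]&=t\,(\Sigma F)(s_0)+O(t^2).\label{eq:E2}
\end{align}
The means in part (i) follow from \eqref{eq:E0}, \eqref{eq:E2} and the Markov
property. For example,
\[
\E[\hS_1\otimes\hb_2]=\E[\hS_1\otimes b(s_\dt)]+O(\dt)=\Sigma\otimes b+O(\dt).
\]
Given the past, $\hb_j$ has $L^2$ norm $O(\dt^{-1/2})$ and $\hS_j$ has $L^2$ norm
$O(1)$. This gives the norm bounds in (i).

\subsection{Known covariance}

By A1, $\cL\Sigma$ is Lipschitz, so $\E\Sigma(s_t)=\Sigma+t\cL\Sigma+O(t^{3/2})$.
Integrate the second identity in \eqref{eq:prod} with $F=1$, and apply \eqref{eq:E1}
to the components of $b$. This gives
\[
\E\hS_1=\Sigma+\tfrac12\dt\,\cL\Sigma
+\dt\,\sym\Bigl(b_ib_l+\sum_j\Sigma_{ij}\partial_jb_l\Bigr)_{i,l}+O(\dt^{3/2}).
\]
The first two terms equal $\frac12\E[\Sigma(s_0)+\Sigma(s_\dt)]$ up to
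$O(\dt^{3/2})$. The last term of \eqref{eq:Yknown} adds
$\sum_j(\partial_j\Sigma_{ij})b_l+O(\dt)$ to the $(i,l)$ entry of the mean. Each term
of \eqref{eq:Yknown} has $L^2$ norm $O(1/\dt)$. This proves (ii).

\subsection{Unknown covariance}

We first show that
\begin{equation}\label{eq:Omega}
\|\widehat\Omega\|_{L^2}=O(1),\qquad\E\widehat\Omega=\Sigma(s_0)^{-1}+O(\sqrt\dt).
\end{equation}
Let $Z$ be the $d\times q$ matrix with columns $\sqrt\dt\,\hb_j$. Let $Z_0$ have
columns $\sigma(s_0)(W_{j\dt}-W_{(j-1)\dt})/\sqrt\dt$. Since $b$ is bounded and
$\sigma$ is Lipschitz, $\zeta:=\|Z-Z_0\|/\sqrt\dt$ has $L^{16}$ norm $O(1)$. The same
holds for $\|Z\|$ and $\|Z_0\|$.

Set $S=ZZ^\top+\dt\,I$ and $S_0=Z_0Z_0^\top$. The matrix $S_0$ is Wishart with $q$
degrees of freedom. For each fixed $v\ne0$, the ratio
$v^\top\Sigma(s_0)^{-1}v/v^\top S_0^{-1}v$ has the $\chi^2$ law with $q-d+1=17$
degrees of freedom \cite[Section~3.2]{Muir}. Hence $\E S_0^{-1}=\Sigma(s_0)^{-1}/15$,
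and $\|S_0^{-1}\|\le\tr S_0^{-1}$ has $L^8$ norm $O(1)$. The perturbation bound for
singular values gives
$\lambda_{\min}(S_0)^{1/2}\le(1+\zeta)\lambda_{\min}(S)^{1/2}$. Consequently,
\[
\|S^{-1}-S_0^{-1}\|\le\|S^{-1}\|\,\|S-S_0\|\,\|S_0^{-1}\|
\le\sqrt\dt\,\|S_0^{-1}\|^2(1+\zeta)^2\bigl(1+\zeta\|Z\|+\zeta\|Z_0\|\bigr).
\]
By H\"older's inequality, the right side has $L^2$ norm $O(\sqrt\dt)$. This proves
\eqref{eq:Omega}. Successive conditioning now gives $\|\widehat Y\|_{L^2}=O(1/\dt)$.

For the mean, condition backward through the last three steps. By \eqref{eq:E0} and
\eqref{eq:E2}, the conditional mean of $(\hS_{q+2})_{ij}(\hb_{q+3})_l$ at time
$(q+1)\dt$ is $(\Sigma_{ij}b_l)(s_{(q+1)\dt})+O(\dt)$. Multiplication by $\hb_{q+1}$
enlarges the remainder to $O(\sqrt\dt)$. By \eqref{eq:E1},
\[
\E\widehat Y_{il}=\sum_{j,m}\E\bigl[\widehat\Omega_{jm}\,G_{ijlm}(s_{q\dt})\bigr]+O(\sqrt\dt),
\qquad G_{ijlm}:=b_m\Sigma_{ij}b_l+\sum_u\Sigma_{mu}\partial_u(\Sigma_{ij}b_l).
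\]
These functions are Lipschitz, so replacing $s_{q\dt}$ by $s_0$ costs $O(\sqrt\dt)$.
Finally, $\sum_{j,m}(\Sigma^{-1})_{jm}G_{ijlm}=Y_{il}$. Together with
\eqref{eq:Omega}, this proves (ii). \qed

\section{Propagation from a Weighted Residual}
\label{app:prop}

We prove Proposition~\ref{prop:prop}. Let $\nu$ and $\nu_\circ$ be the occupation
measures of $\pi_Q$ and $\pi_{Q_\circ}$, and let $\bar\nu=\nu+\nu_\circ$. Write
$\cE=\cE_Q$, $\cE_\circ=\cE_{Q_\circ}$, and
\[
w=\bar Q-\bar Q_\circ,\qquad\Gamma=\bar Q-Q,\qquad\Gamma_\circ=\bar Q_\circ-Q_\circ,\qquad
A=\int(|\cE|+|\cE_\circ|)\,d\bar\nu .
\]

\paragraph{Step 1: the return is controlled by $A$.}
By definition,
\[
(\beta-\cL^a)w=\cE-\cE_\circ+\beta\Gamma-\beta\Gamma_\circ .
\]
By \eqref{eq:dynkin}, the left side has the same integral under $\nu$ and
$\nu_\circ$. The gaps $\Gamma,\Gamma_\circ$ are nonnegative, $\Gamma$ vanishes under
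$\nu$, and $\Gamma_\circ$ vanishes under $\nu_\circ$. Subtracting the two integrals
gives
\begin{equation}\label{eq:L1}
\beta\int(\Gamma+\Gamma_\circ)\,d\bar\nu\le A,\qquad\text{and hence}\qquad
\int|(\beta-\cL^a)w|\,d\bar\nu\le2A .
\end{equation}
Apply \eqref{eq:perf} to the critic $Q_\circ$. For the policy $\pi_Q$, it gives
$J(\pi_Q)\ge\E_\varrho\bar Q_\circ-2A/\beta$. For any control, it gives
$J(\alpha)\le\E_\varrho\bar Q_\circ+\beta^{-1}\int|\cE_\circ|\,d\nu^\alpha$. Residuals
are bounded by $\Pol$, so A3(b) yields
\begin{equation}\label{eq:regA}
J^*-J(\pi_Q)\le\Pol\bigl(A+\Cc\|\cE_\circ\|_{L^2(\mu)}+\ec\bigr).
\end{equation}

\paragraph{Step 2: an $L^1$ gradient bound.}
This step is an analogue of the square-function estimates for $L^1$ martingales
\cite{Burk}. Consider the nonnegative $C^2$ function
$\phi(t)=(|t|+\eta)\log(1+|t|/\eta)-|t|$. It satisfies
\[
|\phi'(t)|=\log\Bigl(1+\frac{|t|}\eta\Bigr),\quad
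\phi''(t)=\frac1{|t|+\eta},\quad
t\phi'(t)-\phi(t)=|t|-\eta\log\Bigl(1+\frac{|t|}\eta\Bigr)\ge\frac{|t|-\eta}2 .
\]
By the chain rule,
\[
(\beta-\cL^a)\phi(w)=\phi'(w)(\beta-\cL^a)w-\beta\bigl(w\phi'(w)-\phi(w)\bigr)
-\tfrac12\phi''(w)\nabla w^\top\Sigma\nabla w .
\]
By \eqref{eq:dynkin}, the left side has a nonnegative integral under $\bar\nu$. Using
\eqref{eq:L1}, $|w|\le2B$ and $\Sigma\succeq I/B$, we obtain
\[
\int\Bigl[\frac{|\nabla w|^2}{2B(|w|+\eta)}+\frac\beta2(|w|+\eta)\Bigr]d\bar\nu
\le2A\log\Bigl(1+\frac{2B}\eta\Bigr)+2\beta\eta .
\]
The integrand is at least $\sqrt{\beta/B}\,|\nabla w|\ge|\nabla w|/B$. Since
$\omega^{-1}\le\eta+|\nabla w|$, it follows that
\begin{equation}\label{eq:grad}
\int\omega^{-1}\,d\bar\nu\le\Pol\log(e/\eta)\,(A+\eta).
\end{equation}

\paragraph{Step 3: closing the estimate.}
By A3(b), $\bar\nu$ is the sum of a measure dominated by $2\Cc\mu$ and a measure of
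mass at most $2\ec$. Cauchy--Schwarz on the first part and \eqref{eq:grad} give
\[
A\le(4\Cc\Xi)^{1/2}\Bigl(\int\omega^{-1}d\bar\nu\Bigr)^{1/2}+\Pol\ec
\le\frac{A+\eta}2+\Pol\,\Cc\log(e/\eta)\,\Xi+\Pol\ec .
\]
Absorb $A/2$ and substitute the result into \eqref{eq:regA}. \qed

\section{Proofs of the Lower Bounds}
\label{app:lower}

\subsection{A common construction}

Let $m=d-4$ be large, let $N=2^m$, and let $\ell\in\{m,m^2\}$. Set
\[
\beta=1/\ell,\qquad T=m\ell,\qquad\lambda=\sqrt{m\ell},\qquad R=m^5 .
\]
We call a quantity \emph{negligible} if it is at most $Ce^{-cm}$. This property is
preserved by polynomial factors and square roots. The state is $s=(x,z)$, with
$x=(y,u,x_1,x_2)\in\R^4$ and $z\in\R^m$. The coordinate directions of $x$ are
$e_y,e_u,e_1,e_2$, and we write $x(t)$ for its path. The coordinate $y$ serves as a
clock, and the action moves only $u$. Let $\mathcal U=[-1,1]^4$, $a_1=1$ and
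$a_2=-1$.

\paragraph{Cells.}
The component $z$ is always a standard Brownian motion. Its orthants, indexed by
$o\in\{-1,1\}^m$, are the cells. The \emph{core} of cell $o$ is
$\{z:o_lz_l\ge2m\text{ for all }l\}$. Let $\zeta(z)=\prod_l\zeta_0(|z_l|/m)$, where
$\zeta_0$ is smooth and increases from $0$ on $[0,1]$ to $1$ on $[2,\infty)$. Then
$\|\zeta\|_{C^3}\le C$. Define
\[
\gamma_o^0=\mathcal N(Ro,\,mTI),\qquad\gamma_o=\mathcal N\bigl(Ro,\,(m+1)TI\bigr).
\]
Started from either law, $z$ leaves the core before time $T$ with negligible
probability. Started from $\gamma_o^0$, its law at any time $t\le T$ is at most
$(1+1/m)^{m/2}\gamma_o\le2\gamma_o$.

\paragraph{Ingredients.}
Each construction specifies the following objects on $\R^4$, for $i\in\{1,2\}$ and
labels $j\in\{1,\dots,N\}$:
\begin{itemize}
\item a base drift $b^0(x)+a\kappa(x)e_u$ and hidden drifts $v_{ij}(x)$, with $C^3$
norms at most $C$;
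\item diagonal covariances $I\preceq\Sigma_i\preceq2I$ and rewards $r_i(x)$ with
$|r_i|\le C$;
\item smooth weights $h_{ij}\in(0,2]$ with $N^{-1}\sum_jh_{ij}=1$ and
$|\nabla\log h_{ij}|\le C$;
\item a set $\mathsf G$ of at least $N/10$ \emph{good} labels, and a Borel set
$\cK\supset\mathcal U$.
\end{itemize}
Let $\bar\mu$ be the uniform law on the unit neighborhood of $\cK\cap[-R,R]^4$,
convolved with a fixed smooth density supported in the unit ball. It is supported
within distance $2$ of $\cK$, and its density is at least $(3R)^{-4}$ on
$\cK\cap[-R,R]^4$.

The family has one problem for each $i$ and each bijection $j\mapsto o(j)$ from labels
to cells. In cell $o(j)$, the drift of $x$ is $b^0+a\kappa e_u+\zeta(z)v_{ij}$. The
covariance of $x$ is $\Sigma_i$, the reward is $r_i$, and
\[
\varrho={\rm Unif}(\mathcal U)\otimes\frac1{|\mathsf G|}\sum_{j\in\mathsf G}\gamma^0_{o(j)},\qquad
\mu=\frac1N\sum_j(h_{ij}\bar\mu)\otimes\gamma_{o(j)}\otimes{\rm Unif}\{-1,1\}.
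\]
A1 holds. A3(a) holds because $\mu\mapsto\int|\nabla\mu|^2/\mu$ is convex and is
finite for the mollifier.

Let $P_i$ be the law of an \emph{idealized segment} of $x$. To generate it, draw
$(j,x(0))$ with density $h_{ij}\bar\mu/N$ and a uniform action. Run $x$ with drift
$b^0+a\kappa e_u+v_{ij}$, record the segment and its reward, and hide $j$.

\begin{lemma}[Reduction]
\label{lem:reduction}
Suppose that there are functions $V_i(x)$ with $\|V_i\|_{C^2}\le C\ell$ and a number
$\mathfrak g>0$ such that
\begin{gather}
\beta V_i=r_i+b^0\cdot\nabla V_i+\tfrac12\Sigma_i:\nabla^2V_i+|\kappa\,\partial_uV_i|,
\qquad v_{ij}\cdot\nabla V_i=0,\label{eq:H1}\\
a_i\,\kappa\,\partial_uV_i\ge\mathfrak g\quad\text{on }\mathcal U.\label{eq:H2}
\end{gather}
Then A2 holds with two critics, $B=m^C$ and $\ea=0$. If also $n\le e^{cm}$ and
${\rm TV}(P_1^{\otimes n},P_2^{\otimes n})\le1/4$, then $\mathcal R_n\ge c\mathfrak g$.
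\end{lemma}

\begin{proof}
Take $Q_i=V_i+\beta^{-1}(a\kappa\,\partial_uV_i-|\kappa\,\partial_uV_i|)$. Then
$\bar Q_i=V_i$, and \eqref{eq:H1} gives $\cE_{Q_i}=0$ in every problem of type $i$. By
\eqref{eq:perf} and \eqref{eq:H2},
\[
J^*-J(\pi)=\int(V_i-Q_i)\,d\nu^\pi\ge c\mathfrak g\,\E F,\qquad
F:=\int_0^1\mathbf 1\{x(t)\in\mathcal U,\ \pi(s_t)\ne a_i\}\,dt .
\]
Let $\E^0$ refer to the process without drift. Since the drift is bounded by $C$ and
$F\le1$, Girsanov's theorem and Cauchy--Schwarz give $\E^0F\le C(\E F)^{1/2}$. Without
drift, $x$ and $z$ are independent, and $x(t)$ has density at least $c$ on
$\mathcal U$ for $t\le1$. Form a test state $s^\dagger$ by drawing from $\varrho$ and
running $z$ alone for a uniform time in $[0,1]$. Then
\begin{equation}\label{eq:test}
J^*-J(\pi)\ge c\mathfrak g\;\mathbb P\bigl(\pi(s^\dagger)\ne a_i\bigr)^2 .
\end{equation}

Now choose the bijection uniformly. Each of the $n$ segments, the $n$ draws from
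$\varrho$ and the test state carries an independent label, and no label has
probability above $10/N$. The labels are distinct except with probability $Cn^2/N$.
When they are distinct, their cells form a uniform sample without replacement,
whatever the labels are. Such a sample is within $Cn^2/N$ in total variation of
independent uniform cells. The displacements of $z$ from the cell centers have a law
that does not depend on $i$ or on the labels. Finally, the $x$-part of a segment agrees
with its idealized version unless $z$ leaves the core.

For $n\le e^{cm}$, the joint law of the data and $s^\dagger$ is therefore within $1/8$
of the product of $P_i^{\otimes n}$ with a law independent of $i$. The two joint laws
are then within $1/2$ of each other. Hence, for some $i$, the event
$\widehat\pi(s^\dagger)\ne a_i$ has probability at least $1/4$. Jensen's inequality and
\eqref{eq:test} complete the proof.
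\end{proof}

\begin{lemma}[Coverage]
\label{lem:cover}
Start from ${\rm Unif}(\mathcal U)\otimes\gamma_o^0$, and let $x$ have covariance
$\Sigma_i$ and any progressively measurable drift bounded by $C$. For $t\le T$, the law
of $s_t$ restricted to $\{x\in\cK\}$ is at most $m^C\bar\mu\otimes\gamma_o$, up to
negligible mass.
\end{lemma}

\begin{proof}
Condition on the whole path of $z$. The noise driving $x$ remains Brownian in the
enlarged filtration. Let $p_t$ be the conditional law of $x(t)$, and let $K_t$ be the
heat kernel for $\Sigma_i$. Duhamel's formula and $|\nabla K_t|\le Ct^{-1/2}K_{2t}$
give, as measures,
\[
p_t\le K_t*p_0+C\int_0^t(t-t')^{-1/2}K_{2(t-t')}*p_{t'}\,dt' .
\]
After six iterations, the kernel of the remainder is $Ct^2K_{2t}$, which is bounded in
dimension four. Thus $p_t$ has density at most $C(1+t)^3$. The law of $z$ at time $t$
is at most $2\gamma_o$, and $x(t)\notin[-R,R]^4$ has negligible probability. The lower
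bound on $\bar\mu$ gives the claim.
\end{proof}

Times beyond $T$ carry occupation mass $e^{-m}$, there are only two actions, and
$|\mathsf G|\ge N/10$. Hence A3(b) holds with $\Cc=m^C$ and negligible $\ec$ provided
that, for every good starting label $j$, every control and every $t\le T$,
\begin{equation}\label{eq:covergoal}
{\rm Law}(s_t)\le m^C\,(h_{ij}\bar\mu)\otimes\gamma_{o(j)}\quad\text{up to negligible mass}.
\end{equation}
When $h_{ij}=1$, Lemma~\ref{lem:cover} reduces this to showing that $x(t)\notin\cK$ has
negligible probability.

\paragraph{Further notation.}
Let $\mathsf E$ be the event that each coordinate of $x(0)+\Sigma_i^{1/2}W_t$ is at most
$\lambda(1+t/\ell)/20$ in absolute value for all $t\ge0$. Here $W$ is the noise driving
$x$, and $x(0)\in\mathcal U$. Since $\lambda^2/\ell=m$, the complement of $\mathsf E$
has negligible probability. We also fix smooth functions with values in $[0,1]$:
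\begin{itemize}
\item $\kappa_0$ is supported in $[-1,1]$ and equals $1$ on $[-\frac12,\frac12]$;
\item $\rho$ is supported in $[10,13]$ and equals $1$ on $[11,12]$;
\item $\chi$ equals $1$ on $(-\infty,2]$ and $0$ on $[3,\infty)$.
\end{itemize}
Finally, suppose that $\Sigma_i=I$, and let $\cL_0=b^0\cdot\nabla+\frac12\tr\nabla^2$ be
the generator of the \emph{base process}. In our constructions, $b^0$ does not depend on
$u$ and has no $u$-component. For a smooth $f$ with values in $[0,1]$ that does not
depend on $u$, define along the base process
\begin{equation}\label{eq:w}
\varphi(x)=\E_x\int_0^\infty e^{-(\beta+\beta^2/2)t}f(x(t))\,dt,\qquad w=\sin(\beta u)\,\varphi .
\end{equation}
Then $0\le\varphi\le\ell$ and $(\beta-\cL_0)w=\sin(\beta u)f$. Moreover,
$\partial_uw=\beta\cos(\beta u)\varphi\ge0$ for $|u|\le\ell$.

\subsection{Unknown score: proof of Theorem~\ref{thm:lower}(a)}

Take $\ell=m$, $\Sigma_i=I$, $y_1=4\ell$ and $y_2=9\ell$. Let $\varsigma$ be smooth, with
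$\varsigma(y)={\rm sign}(y)$ for $|y|\ge1$. Set
\[
b^0=e_y+\sum_{i=1}^2\varsigma(y-y_i)\tanh(x_i)\,e_i,\qquad
\kappa=\kappa_0(y/\ell)\,\kappa_0(u/\ell).
\]
Thus $x_i$ is held near zero until the clock reaches $y_i$, and it then escapes to
$+\infty$ or $-\infty$. Let $H_i^\pm(x)$ be the probability that $x_i\to\pm\infty$ for
the base process started at $x$. These functions are $\cL_0$-harmonic and depend only on
$(y,x_i)$.

A scalar diffusion with drift $\tanh$ tends to $\pm\infty$ with probability
$(1\pm\tanh x_i)/2$. From $y\ge y_i+1$, the clock returns to $y_i+1$ with probability
$e^{-2(y-y_i-1)}$. Hence
\begin{equation}\label{eq:late}
\Bigl|H_i^\pm-\frac{1\pm\tanh x_i}2\Bigr|\le e^{-2(y-y_i-1)},\qquad y\ge y_i+1 .
\end{equation}
Restarting at high levels of the clock shows that $H_i^++H_i^-=1$. By Harnack's
inequality and interior estimates \cite{GT}, both functions are positive, and the
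derivatives of $\log H_i^\pm$ of orders $1$ to $4$ are bounded by $C$.

Give half of the labels the sign $\xi_j=+$, and call them good. Give the others
$\xi_j=-$. Define
\[
h_{ij}=2H_i^{\xi_j},\qquad v_{ij}=\kappa_i\,\nabla\log H_i^{\xi_j},\qquad
\kappa_i=\kappa_0\Bigl(\frac{y-y_i}{2\ell}\Bigr).
\]
Without the cutoff $\kappa_i$, these would be exact $h$-transforms. The error of the
cutoff is measured by
\[
I_i:=(1-\kappa_i)^2\sum_\pm H_i^\pm|\nabla\log H_i^\pm|^2\le C(1-\kappa_i)^2|\nabla H_i^+|\le C .
\]
Let $\cC$ be the set of $x$ such that, for both $i$,
\[
|x_i|\le0.1\ell\ \text{ if }y\le y_i-0.9\ell,\qquad
|x_i|\ge0.3\ell\ \text{ if }y\ge y_i+0.9\ell .
\]
Let $\cK=\cC\setminus\{y>10.5\ell,\ x_1<0,\ x_2<0\}$.

\begin{lemma}
\label{lem:corridor}
The following hold.
\begin{enumerate}[label=(\roman*)]
\item Started in $\mathcal U$, the base process ever leaves $\cC$ with negligible
probability.
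\item Within distance $\ell/20$ of $\cC$, the function $I_i$ is negligible.
\item The function $H_i^+$ is at least $1/3$ on $\mathcal U$ and is negligible on
$\cC\setminus\cK$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $t_1$ and $t_2$ be the times at which the clock first hits $y_i-1$ and
$y_i+0.1\ell$. The clock is a Brownian motion with unit drift. Up to negligible
probability, $t_1\le20\ell$, the clock stays above $y_i-0.9\ell$ after $t_1$, it stays
above $y_i+1$ after $t_2$, and it does not reach $y_i+0.9\ell$ before $t_2+0.7\ell$.

For $y\le y_i-1$, we have $\cL_0\cosh x_i=\sech x_i-\frac12\cosh x_i\le\frac12$. So
$|x_i|$ reaches $0.1\ell$ before $t_1\wedge20\ell$ with probability at most
$(2+10\ell)/\cosh(0.1\ell)$. For $y\ge y_i+1$, we have
$\cL_0\sech x_i=-\frac12\sech x_i$. Thus $e^{(t-t_2)/2}\sech x_i(t)$, stopped if the
clock returns to $y_i+1$, is a nonnegative martingale that starts at most at $1$. It
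stays below $e^{\ell/20}$ except with probability $e^{-\ell/20}$. This gives
$|x_i(t)|\ge(t-t_2)/2-\ell/20\ge0.3\ell$ for $t\ge t_2+0.7\ell$.

(ii) and (iii). The function $\Psi=\sinh(x_i)\,e^{(\sqrt2-1)(y-y_i)}$ is
$\cL_0$-harmonic for $y\le y_i-1$. By symmetry, $H_i^+=\frac12$ when $x_i=0$. Since
$H_i^+$ is Lipschitz, $|H_i^+-\frac12|\le C\Psi$ on the boundary of the quadrant
$\{y<y_i-1,\ x_i>0\}$. The exit time from this quadrant is finite, $H_i^+$ is bounded,
and $\Psi\ge0$ there. Optional stopping and symmetry give
\begin{equation}\label{eq:early}
|H_i^+-\tfrac12|\le Ce^{|x_i|-0.4(y_i-y)},\qquad y\le y_i-1 .
\end{equation}
Suppose that $x$ is within $\ell/20$ of $\cC$ and $\kappa_i(x)<1$, so that
$|y-y_i|\ge\ell$. By \eqref{eq:late} and \eqref{eq:early}, $H_i^+$ is negligibly close to
one of the constants $0,\frac12,1$ on the unit ball around $x$. The interior gradient
estimate proves (ii). Part (iii) follows directly from the same two bounds.
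\end{proof}

\paragraph{Critics and rewards.}
Use \eqref{eq:w} with $f=\rho(y/\ell-1)\,\chi(x_1+3)\,\chi(x_2+3)$. This function is
supported in $\{y\ge11\ell,\ x_1\le0,\ x_2\le0\}$, so it vanishes within distance $2$ of
$\cK$. Interior estimates give $\|w\|_{C^2}\le C\ell$. Let $\theta$ be a fixed smooth
function of $y/\ell$ with
\[
\theta=\tfrac12\ \text{ for }y\le\ell,\qquad
\theta=0\ \text{ for }2\ell\le y\le6\ell,\qquad
\theta=1\ \text{ for }y\ge7\ell .
\]
Define
\[
V_1=\theta w,\qquad V_2=(\theta-1)w,\qquad
r_i=(\beta-\cL_0)V_i-\tfrac12\kappa\,\partial_uw .
\]
On the support of $\kappa$, we have $V_i=a_iw/2$. On the support of $\kappa_i$, we have
$\nabla V_i=0$. Hence \eqref{eq:H1} holds. The derivatives of $\theta$ are $O(1/\ell)$, so
the product rule gives $|r_i|\le C$. Also $r_1-r_2=\sin(\beta u)f$ vanishes on the support
of $\bar\mu$.

Started at the origin, the base process is invariant in law under a sign change of $x_1$
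or of $x_2$. By Lemma~\ref{lem:corridor}(i), with probability at least $1/2$ it spends time
at least $\ell/2$ in $\{12\ell\le y\le13\ell,\ |x_1|\ge1,\ |x_2|\ge1\}$ before time
$14\ell$. Since $f=1$ on one of the four symmetric parts of this set, $\varphi(0)\ge c\ell$.
Harnack's inequality extends this bound to $\mathcal U$. Thus \eqref{eq:H2} holds with
$\mathfrak g=c$.

\paragraph{Indistinguishability.}
Let $\tau=c\ell$. Let $\bar P$ be the law of a segment on $[0,\tau]$ with
$x(0)\sim\bar\mu$ and no hidden drift. Under $\bar P$, the processes $H_i^\pm(x(t))$ are
martingales, because the action moves only $u$. Attach to the segment a sign $\xi$ with
conditional probabilities $H_i^\pm(x(\tau))$. Then $(\xi,x(0))$ has density
$H_i^\xi\bar\mu$. Given $\xi$, Girsanov's theorem shows that the path has the additional
drift $\nabla\log H_i^\xi$.

This joint law differs from the one that defines $P_i$ only through the cutoff $\kappa_i$.
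By Girsanov's formula and the data-processing inequality,
\[
{\rm KL}(\bar P\,\|\,P_i)\le\frac12\,\E_{\bar P}\int_0^\tau I_i(x(t))\,dt .
\]
For small $c$, the path stays within $\ell/20$ of $\cK$ except with negligible probability.
By Lemma~\ref{lem:corridor}(ii), the divergence is negligible for both $i$. Pinsker's
inequality gives ${\rm TV}(P_1^{\otimes n},P_2^{\otimes n})\le1/4$ for $n\le e^{cm}$.

\paragraph{Coverage.}
Fix a good starting label and a control, with underlying probability $\mathbb P$ on $[0,T]$.
Let $\mathbb P^0$ be the Girsanov transform that removes the hidden drift. Under
$\mathbb P^0$, the coordinates $(y,x_1,x_2)$ follow the base process. Define
\[
d\mathbb P^+=\frac{H_i^+(x(T))}{H_i^+(x(0))}\,d\mathbb P^0 .
\]
Under $\mathbb P^+$, the hidden drift is $\nabla\log H_i^+$. Since $H_i^+(x(0))\ge1/3$,
\[
{\rm KL}(\mathbb P^+\|\mathbb P)\le\frac32\,\E_{\mathbb P^0}\int_0^TI_i(x(t))\,dt
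+CT\,\mathbb P^0(z\text{ leaves the core before }T).
\]
This is negligible by Lemma~\ref{lem:corridor}(i) and (ii). It therefore suffices to prove
\eqref{eq:covergoal} under $\mathbb P^+$. The law of $s_t$ under $\mathbb P^+$ is at most
$3H_i^+$ times its law under $\mathbb P^0$. Its mass outside $\{x\in\cK\}$ is negligible by
Lemma~\ref{lem:corridor}(i) and (iii). On $\{x\in\cK\}$, Lemma~\ref{lem:cover} applied under
$\mathbb P^0$ gives \eqref{eq:covergoal}. The family is thus regular, and
Lemma~\ref{lem:reduction} completes the proof. \qed

\subsection{Unknown covariance: proof of Theorem~\ref{thm:lower}(b)}

Take $\ell=m^2$, so that $\lambda=\ell/\sqrt m$. Let $b^0=e_y$, $\kappa=1$ and $h_{ij}=1$.
Then $\mu$ is the same in all problems. Let $\xi_j$ be the standard normal quantile of order
$(j-\frac12)/N$, so that $|\xi_j|\le2\sqrt m$. Call $j$ good if $\xi_j\ge1$. Define
\[
v_{ij}=\frac{\xi_j}{\sqrt m}\,e_{3-i},\qquad
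\Sigma_i=I+\frac\dt m\,e_ie_i^\top,\qquad
r_i=a_i\,\rho(y/\ell)\bigl(2\chi(x_i/\lambda)-1\bigr)\tanh(u/\ell),
\]
\[
\cK=\{y\notin(9\ell,14\ell)\}\cup\{\min(x_1,x_2)\le\lambda,\ \max(x_1,x_2)\ge4\lambda\}.
\]
The two rewards agree within distance $2$ of $\cK$.

\paragraph{Coverage.}
On $\mathsf E$, the clock lies in $(9\ell,14\ell)$ only at times $t\in[8\ell,15\ell]$. At
these times $x_i\le\lambda$. If the label is good and $z$ stays in the core, then also
$x_{3-i}\ge7\lambda$. Thus $x(t)\in\cK$, which gives \eqref{eq:covergoal}.

\paragraph{Critics.}
Let $V_i$ be the optimal value of the problem without hidden drift. It is the bounded
classical solution of the first equation in \eqref{eq:H1} \cite[Chapter~IV]{FS}. Since
$|V_i|\le\ell$, interior $W^{2,p}$ and Schauder estimates give $\|V_i\|_{C^2}\le C\ell$. It
does not depend on $x_{3-i}$, so the second equation in \eqref{eq:H1} also holds.

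Fix an action process and a starting point in $\mathcal U$. The derivative of the return in
the initial value of $u$ is $a_i$ times the expectation of
\[
\frac1\ell\int_0^\infty e^{-t/\ell}\rho(y/\ell)\bigl(2\chi(x_i/\lambda)-1\bigr)\sech^2(u/\ell)\,dt .
\]
This integral is always at least $-1$. On $\mathsf E$, whenever $\rho\ne0$ we have $\chi=1$,
$t\le15\ell$ and $|u|\le16\ell$. Moreover, $\rho=1$ for a time at least $\ell/2$. The
expectation is therefore at least $c$, uniformly over action processes. This proves
\eqref{eq:H2} with $\mathfrak g=c$.

\paragraph{Indistinguishability.}
Replace $\xi_j$ by an exactly Gaussian $\xi$. The quantile coupling has
$\E|\xi-\xi_j|\le C\sqrt m/N$, so this changes $P_i$ by a negligible amount in total
variation. After the replacement, the increments of $x_1$ and $x_2$ are independent with law
$\mathcal N(0,\dt+\dt^2/m)$, for both values of $i$. They are independent of the rest of the
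transition, whose law does not depend on $i$. Hence ${\rm TV}(P_1,P_2)$ is negligible, and
Lemma~\ref{lem:reduction} applies. \qed

\subsection{The statistical term: proof of Theorem~\ref{thm:sharp}}

Take $\ell=m$, $\Sigma_i=I$, $b^0=e_y$, $\kappa=\kappa_0(u/\ell)$ and $h_{ij}=1$. Give half of
the labels the sign $\xi_j=1$, and call them good. Give the others $\xi_j=-1$. Use
\eqref{eq:w} with $f=\rho(y/\ell)\chi(x_1/\ell)$. By translation invariance, the derivatives of
$w$ of orders $1$ to $4$ are bounded by $C$. On $\mathcal U$ we have $\varphi\ge c\ell$,
because with probability at least $1/2$ the base process spends time at least $\ell/2$ in
$\{f=1\}$ before time $13\ell$.

Let $G(y)=\ell G_0(y/\ell)$, where $G_0\in C_b^\infty$ and $G_0'=1$ on $[-1,20]$. For
$0<\epsilon\le c$, set
\[
V_i=G+a_i\epsilon w,\qquad r_i=(\beta-\cL_0)V_i-\epsilon\kappa\,\partial_uw,
\]
\[
v_{ij}=\xi_jv_i,\qquad v_i=(\partial_yV_i)\,e_1-(\partial_{x_1}V_i)\,e_y .
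\]
Then $|r_i|\le C$, and \eqref{eq:H1} and \eqref{eq:H2} hold with $\mathfrak g=c\epsilon$. Let
$\cK=\{y\notin(9\ell,14\ell)\}\cup\{x_1\ge4\ell\}$. The difference
$r_1-r_2=2\epsilon\sin(\beta u)f$ vanishes within distance $2$ of $\cK$.

We have $|v_i-G'e_1|\le C\epsilon\le1/100$. Suppose that the label is good, $z$ stays in the
core, and $\mathsf E$ occurs. Then the clock lies in $(9\ell,14\ell)$ only at times in
$[8\ell,15\ell]$, and at these times $x_1\ge7\ell$. This gives \eqref{eq:covergoal}.

It remains to compare $P_1$ and $P_2$. Relative to the law without hidden drift, $P_i$ has
density
\[
\Lambda_i=e^{-S_i/2}\cosh A_i\ge c,\qquad
A_i=\int_0^\tau v_i\cdot dW,\qquad S_i=\int_0^\tau|v_i|^2\,dt .
\]
Averaging over the two signs has removed the term of first order in $A_i$. Since
$|\sinh t|\le|t|e^{|t|}$,
\[
|\Lambda_1-\Lambda_2|\le\Bigl(|S_1-S_2|+|A_1-A_2|\bigl(|A_1|+|A_2|\bigr)\Bigr)e^{|A_1|+|A_2|}.
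\]
Here $|S_1-S_2|\le C\epsilon\tau$, $\|A_1-A_2\|_{L^6}\le C\epsilon\sqrt\tau$ and
$\|A_i\|_{L^6}\le C\sqrt\tau$. The exponential factor has $L^6$ norm at most $C$. By H\"older's
inequality,
\[
{\rm KL}(P_1\|P_2)\le\E\bigl[(\Lambda_1-\Lambda_2)^2/\Lambda_2\bigr]\le C\epsilon^2\tau^2 .
\]
Choose $\epsilon=c\min\{1,1/(\tau\sqrt n)\}$. Then
${\rm TV}(P_1^{\otimes n},P_2^{\otimes n})\le1/4$, and Lemma~\ref{lem:reduction} gives
$\mathcal R_n\ge c\epsilon$. \qed

\end{document}
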